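# Approximation of Sobolev classes by radial functions and by semialgebraic superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_p^r(\mathbb B^d)$ be the Sobolev class on the unit ball of $\mathbb R^d$, $d\ge2$. Let $1\le p,q\le\infty$, $r>d(1/p-1/q)$ and $\gamma=(1/p-1/\min\{q,2\})_+$. We prove that the best approximation of this class in $L_q$ by sums of $n$ radial functions, with free centers and free profiles, has the exact order $n^{-(r-\gamma)/(d-1)}$. If $q>\max\{p,2\}$, we assume $r>d/p$, and if moreover $d=2$, our upper bound has an extra factor $\sqrt{\log n}$. For $p<q=2$ the order is $n^{\gamma}$ times smaller than the one for ridge functions. We also prove that sums of $n$ integrable terms $\psi_k\,g_k(\phi_k)$, with arbitrary $g_k$ and freely chosen semialgebraic $\psi_k,\phi_k$ of bounded complexity, cannot improve this order by more than a factor $(\log n)^\gamma$.

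*Keywords:* Sobolev classes; Radial functions; Ridge functions; Linear superpositions

## 1. Introduction and the main results

Let $d\ge2$ and let $\mathbb B=\mathbb B^d$ be the open unit ball of $\mathbb R^d$. For $r\in\mathbb N$ and $1\le p\le\infty$, the class $W_p^r=W_p^r(\mathbb B^d)$ consists of the functions $x$ with $\sum_{|\alpha|=r}\|\partial^\alpha x\|_{L_p(\mathbb B)}\le1$. For a set $X$ of functions we put

$$E(x,X)_q:=\inf_{z\in X}\|x-z\|_{L_q(\mathbb B)},\qquad E(W_p^r,X)_q:=\sup_{x\in W_p^r}E(x,X)_q .$$

We write $\mathcal P_N$ for the polynomials of degree at most $N$, and $\mathcal R_n$ for the sums of $n$ ridge functions $g_k(a_k\cdot t)$ with continuous profiles $g_k$. Let $\mathcal G_n$ be the set of sums

$$\sum_{k=1}^n g_k(|t-a_k|),\qquad a_k\in\mathbb R^d,$$

where the $g_k$ are Borel functions and each term is integrable on $\mathbb B$.

Both constructions are linear superpositions. Say that a function on $\mathbb B$ has *complexity at most* $s$ if its graph is a Boolean combination of sets $\{F>0\}$ and $\{F=0\}$, where $F$ runs through at most $s$ polynomials of degree at most $s$. Such a function need not be continuous or bounded. Rational functions, distances to algebraic sets and ReLU networks, of bounded degree or size, all have bounded complexity. For $1\le\ell<d$, let $\mathcal S_n^{\ell,s}$ be the set of sums

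$$z(t)=\sum_{k=1}^n\psi_k(t)\,g_k\big(\phi_{k1}(t),\dots,\phi_{k\ell}(t)\big).\tag{1.1}$$

Here the weights $\psi_k$ and the inner functions $\phi_{kj}$ are any functions of complexity at most $s$, the $g_k$ are any Borel functions, and each term is integrable on $\mathbb B$. For $s\ge2$ this set contains $\mathcal R_n$ and $\mathcal G_n$.

Maiorov [14] found the order $n^{-r/(d-1)}$ for ridge functions when $p=q=2$. The same order holds for all $q\le p$ [8,16,7]. The paper [7] repairs a gap in [16] and also treats functions of $\ell$ linear forms. Konovalov, Leviatan and Maiorov [11] proved that

$$E(W_p^r,\mathcal R_n)_2\asymp n^{-\frac{r-d(1/p-1/2)_+}{d-1}},\qquad r>d(1/p-1/2),\tag{1.2}$$

and that radial functions are already extremal. For $p<2$ their extremal function is a single radial bump.

This suggests two questions. How much is gained if radial functions become the means of approximation? Can other curved level sets, or weights, gain still more?

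For $p=q=2$ radial functions gain nothing, by a theorem of Maiorov [15]; see also [12]. In the second question the inner functions must be restricted, because of Kolmogorov's superposition theorem [10]. Vitushkin and Henkin [23] showed that superpositions with fixed smooth inner functions cannot represent all continuous functions. That result does not give an order of approximation.

Throughout,

$$\gamma:=\Big(\frac1p-\frac1{\min\{q,2\}}\Big)_+ .$$

The letter $c$ denotes positive constants, not always the same, which may depend on $d,r,p,q,\ell,s$. All estimates are for sufficiently large $n$.

**Theorem 1.** *Let $d\ge2$, $r\in\mathbb N$, $1\le p,q\le\infty$ and $r>d(1/p-1/q)$. If $q>\max\{p,2\}$, assume also that $r>d/p$. Then*

$$E(W_p^r,\mathcal G_n)_q\asymp n^{-\frac{r-\gamma}{d-1}},$$

*except that for $d=2$ and $q>\max\{p,2\}$ the upper bound is asserted only with an additional factor $\sqrt{\log n}$.*

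**Theorem 2.** *Let $1\le\ell<d$, $s\ge2$, $r\in\mathbb N$, $1\le p,q\le\infty$ and $r>d(1/p-1/q)$. Then*

$$E(W_p^r,\mathcal S_n^{\ell,s})_q\ge c\,n^{-\frac{r-\ell\gamma}{d-\ell}}(\log n)^{-\gamma}.$$

*If $q\le\max\{p,2\}$, then also $E(W_p^r,\mathcal S_n^{\ell,s})_q\le c\,n^{-\frac{r-\ell\gamma}{d-\ell}}$.*

Thus radial functions replace the loss $d(1/p-1/2)_+$ in (1.2) by $(1/p-1/2)_+$, and no semialgebraic construction with univariate outer functions improves the exponent further. The next statement follows at once from the two theorems and (1.2).

**Corollary 3.** *Under the assumptions of Theorem 1, outside its exceptional planar case, and for every $s\ge2$,*

$$E(W_p^r,\mathcal S_n^{1,s})_q\le E(W_p^r,\mathcal G_n)_q\le c\,(\log n)^\gamma E(W_p^r,\mathcal S_n^{1,s})_q .$$

*Moreover, if $r>d(1/p-1/2)$, then $E(W_p^r,\mathcal G_n)_2\asymp n^{-(1/p-1/2)_+}E(W_p^r,\mathcal R_n)_2$.*

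We do not know whether the logarithms in Theorems 1 and 2 are necessary. We also leave open the order for $q>\max\{p,2\}$ when $r\le d/p$ or $\ell>1$.

The lower bounds rest on Lemma 6: the moments of degree at most $N$ of one term of (1.1) lie in a space of dimension $O(N^\ell)$, whatever the outer function is. Its proof uses the count of annihilating differential operators and the continuation of $w^\lambda$ from the theory of holonomic functions [3,13]. Combining moments with a count of sign patterns is Maiorov's strategy [14,15]. To remove the logarithm for radial functions we use the wave equation, whose relation to spans of radial functions is known from [1], and decoupling as in [4].

The upper bounds use expansions in radial bumps [6,5]. For $q>2$ we add random sampling of ridge functions [2], an estimate related to [18], and an iterated truncation as in [17]. The fact that the order stops changing at $q=2$ is analogous to Kashin's theorem on widths [9].

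## 2. Auxiliary lemmas

We use three known results.

* Any $j$ polynomials of degree at most $\Delta$ in $k$ real variables realize at most $(8ej\Delta)^k$ sign vectors in $\{-1,0,1\}^j$ [24,19].
* Rosenthal's inequality [20]: for independent centered $\xi_i$ and $u\ge2$,
$$\mathbb E\Big|\sum\xi_i\Big|^u\le c(u)\Big(\Big(\sum\mathbb E\xi_i^2\Big)^{u/2}+\sum\mathbb E|\xi_i|^u\Big).$$
* Talagrand's inequality [22]: if $a$ has independent coordinates in $[-1,1]$ and $\mathcal K$ is closed and convex, then $\mathbb P(a\in\mathcal K)\,\mathbb E\exp(\operatorname{dist}_2(a,\mathcal K)^2/16)\le1$.

We write $\Pi_V$ for the orthogonal projection onto $V$. The space $\mathcal P_N$ carries the inner product of $L_2(\mathbb B)$, and $\Pi_N:=\Pi_{\mathcal P_N}$ is defined on all of $L_1(\mathbb B)$.

Let $k\ge1$ and $\Delta\ge2$. A family $\mathcal V$ of subspaces of $\mathbb R^D$ has *size* $(k,\Delta)$ if there are at most $\Delta^k$ matrices $A(\theta)$, with entries polynomials of degree at most $\Delta$ in $\theta\in\mathbb R^k$, such that each $V\in\mathcal V$ is the column space of one of them for some $\theta$. Placing matrices side by side shows two things. For fixed linear maps $S_i$, the spaces $\sum_iS_iV$, $V\in\mathcal V$, form a family of size $(k,\Delta)$. The sums of $n$ members of $\mathcal V$ form a family of size $(nk,\Delta)$.

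**Lemma 4.** *Let $\mathcal V$ have size $(k,\Delta)$. Then the family of orthogonal complements has size $(k,2D\Delta)$. Moreover, $\mathcal V$ has a subfamily $\mathcal V_0$ with at most $(3D\Delta)^{6k}$ members such that each $V\in\mathcal V$ satisfies $\|\Pi_V-\Pi_{V_0}\|\le1/D$ for some $V_0\in\mathcal V_0$.*

**Proof.** Let $V$ be the column space of $A(\theta)$, let $\rho=\dim V$, and put $B=AA^{T}$. The characteristic polynomial of $B$ is $\zeta^{D-\rho}\chi(\zeta)$ with $\chi(0)\ne0$, and $\Pi_{V^\perp}=\chi(B)/\chi(0)$. For each of the $D+1$ values of $\rho$, the number $\chi(0)$ and the entries of $\chi(B)$ are given by polynomials in $\theta$ of degree at most $2D\Delta$. This proves the first claim.

For fixed $A$ and $\rho$, consider the polynomials $\chi(0)$ and $\chi(B)_{ij}-\nu D^{-2}\chi(0)$, where $\nu\in\mathbb Z$ and $|\nu|\le D^2$. There are at most $4D^4$ of them. Their signs determine each entry of the projection to within $D^{-2}$. It remains to choose one subspace for each sign vector that occurs. □

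**Lemma 5.** *There is $\sigma=\sigma(d,\ell,s)$ with the following property. Let $\psi,\phi_1,\dots,\phi_\ell$ have complexity at most $s$. Up to a null set, $\mathbb B$ is a disjoint union of at most $\sigma$ open sets $\Omega$ on which these functions are smooth. For each $\Omega$ there are a polynomial $w\in\mathcal P_\sigma$, positive on $\Omega$ and zero on $\partial\Omega$, and bounded smooth functions $e_1,\dots,e_\sigma$ on $\Omega$, such that each of the functions*

$$e_ae_b,\qquad w\,\partial_ie_a,\qquad w\psi,\qquad w\,\partial_i\phi_j\tag{2.1}$$

*is a combination of $e_1,\dots,e_\sigma$ with coefficients in $\mathcal P_\sigma$.*

**Proof.** Put $y_0=\psi$ and $y_j=\phi_j$. All degrees below are bounded in terms of $d,\ell,s$.

The graph of $y_j$ has no interior points, so the product of its nonzero defining polynomials vanishes on it. Let $F_j(t,\zeta)$ be the square-free part of this product. It has positive degree in $\zeta$. The resultant $R_j(t)$ of $F_j$ and $\partial_\zeta F_j$ is nonzero and divisible by the leading coefficient of $F_j$. It has the form $A_jF_j+B_j\partial_\zeta F_j$ with polynomials $A_j,B_j$.

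Put $R=(1-|t|^2)\prod_jR_j$, and let $\Omega$ be a component of $\mathbb B\setminus\{R=0\}$. The number of components is bounded [24].

Over $\Omega$ the real roots of $F_j(t,\cdot)$ are simple and form disjoint smooth graphs. At each point of such a graph exactly one irreducible factor of $F_j$ vanishes, and by connectedness it is always the same factor. Hence all defining polynomials have constant sign along the graph. Therefore $y_j$ coincides on $\Omega$ with one of the roots, and

$$R_j\,\partial_iy_j=-(B_j\,\partial_iF_j)(t,y_j).$$

The function $u_j=Ry_j$ satisfies a monic equation of degree $\deg_\zeta F_j$ with polynomial coefficients, so it is bounded. Let $w$ be a sufficiently high even power of $R$. Then $wy_j$, $w\partial_iy_j$ and $w\partial_iu_j$ are polynomials in $t$ and $u_j$. Take for the $e_a$ the monomials $\prod_ju_j^{\nu_j}$ with $\nu_j<\deg_\zeta F_j$, supplemented by zeros. Reduction by the monic equations gives the assertion. □

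**Lemma 6.** *Let $N\ge2$ and $D\le(N+1)^d$. Let $S:L_1(\mathbb B)\to\mathbb R^D$ be a map whose coordinates are integrals against elements of $\mathcal P_N$. There is a family $\mathcal V$ of at most $N^{cn}$ subspaces of $\mathbb R^D$, each of dimension at most $cnN^\ell$, where $c=c(d,\ell,s)$, with the following property. For every choice of the weights and inner functions in (1.1), there is $V\in\mathcal V$ such that*

$$\operatorname{dist}_2(Sz,V)\le D^{-1}\|Sz\|_2$$

*for all $z\in\mathcal S_n^{\ell,s}$ having these weights and inner functions.*

**Proof.** We first treat one term $\psi\,g(\phi)$ on one set $\Omega$ of Lemma 5. Let $\theta\in\mathbb R^k$, $k\le c$, list the coefficients of $w$ and of the polynomials in the representations of the functions (2.1).

*Step 1. Derivatives.* For $g\in C_0^\infty(\mathbb R^\ell)$ and $\lambda>0$ put $v=w^\lambda\psi\,g(\phi)$. By induction on $|\alpha|$,

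$$\partial^\alpha v=w^{\lambda-1-|\alpha|}\sum_{|\beta|\le|\alpha|}\sum_{a=1}^\sigma Q_{\alpha\beta a}(t,\theta,\lambda)\,e_a\,(\partial^\beta g)(\phi),\tag{2.2}$$

where the $Q_{\alpha\beta a}$ are universal polynomials of total degree at most $c(|\alpha|+1)$. Indeed, differentiate (2.2), take out one more factor $w^{-1}$, and substitute the representations of (2.1). This raises the degree by a bounded amount. We fix one order of differentiation for each $\alpha$, so that $Q_{\alpha\beta a}$ is defined for all $\theta$.

Every linear map $T:\mathcal P_N\to\mathcal P_N$ is a differential operator. By Taylor's formula,

$$Tu=\sum_{|\alpha|\le N}b_\alpha\,\partial^\alpha u,\qquad b_\alpha(t)=\frac1{\alpha!}\,T\big[(\cdot-t)^\alpha\big](t)\in\mathcal P_{2N}.$$

Put $T^*v=\sum(-1)^{|\alpha|}\partial^\alpha(b_\alpha v)$. Then (2.2) gives

$$T^*v=w^{\lambda-1-N}\sum_{|\beta|\le N}\sum_{a=1}^\sigma Q^T_{\beta a}(t,\theta,\lambda)\,e_a\,(\partial^\beta g)(\phi),$$

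where the polynomials $Q^T_{\beta a}$ have total degree at most $cN$ and depend linearly on $T$.

*Step 2. Counting.* For arbitrary $(\theta,\lambda)$, let $\mathcal I(\theta,\lambda)$ be the space of those $T$ for which all $Q^T_{\beta a}$ vanish identically in $t$. It is defined by at most $cN^{d+\ell}$ linear equations. Let $V(\theta,\lambda)\subset\mathcal P_N$ be the orthogonal complement of the sum of the ranges of all $T\in\mathcal I(\theta,\lambda)$.

The maps whose range is orthogonal to $V(\theta,\lambda)$ form a space of codimension $\dim\mathcal P_N\cdot\dim V(\theta,\lambda)$, and this space contains $\mathcal I(\theta,\lambda)$. Since $\dim\mathcal P_N\ge N^d/d!$, we obtain

$$\dim V(\theta,\lambda)\le cN^\ell .$$

The space $\mathcal I(\theta,\lambda)$ is the kernel of a polynomial matrix. The sum of the ranges is the sum of the images of $\mathcal I(\theta,\lambda)$ under the maps $T\mapsto Tu_i$, where $u_i$ runs through a basis of $\mathcal P_N$. Two applications of Lemma 4 show that the spaces $V(\theta,\lambda)$ form a family of size $(c,N^c)$.

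*Step 3. Orthogonality.* Return to the given $\theta$. Let $\lambda\ge N+3$, $T\in\mathcal I(\theta,\lambda)$ and $u\in\mathcal P_N$. By (2.2), the derivatives of $v$ of order at most $N$ are $O(\operatorname{dist}(t,\partial\Omega)^2)$. Thus $v$, extended by zero, belongs to $C^N(\mathbb R^d)$. Integration by parts gives

$$\int_\Omega w^\lambda\psi\,g(\phi)\,Tu\,dt=\int_\Omega u\,T^*v\,dt=0.\tag{2.3}$$

So the image under $\phi$ of the finite signed measure $w^\lambda\psi\,Tu\,dt$ on $\Omega$ is zero. Hence the left side of (2.3) vanishes for all bounded Borel $g$. By dominated convergence it vanishes whenever $x:=\psi\,g(\phi)$ is integrable.

Solve the equations defining $\mathcal I(\theta,\lambda)$ over the field $\mathbb R(\lambda)$ and clear denominators. This yields maps $T_i(\lambda)\in\mathcal I(\theta,\lambda)$, polynomial in $\lambda$, which span $\mathcal I(\theta,\lambda)$ for all but finitely many $\lambda$. The function

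$$\lambda\mapsto\int_\Omega w^\lambda x\,T_i(\lambda)u\,dt$$

is holomorphic for $\operatorname{Re}\lambda>0$ and zero on $[N+3,\infty)$, so it vanishes identically. Consequently

$$\Pi_N(w^\lambda x\,1_\Omega)\in V(\theta,\lambda)$$

for all $\lambda>0$ outside a finite set which does not depend on $g$.

*Step 4. Conclusion.* Split $z$ into at most $\sigma n$ pieces $x1_\Omega$. Multiply each piece by its factor $w^\lambda$, and call the sum $z_\lambda$. Then $z_\lambda\to z$ in $L_1(\mathbb B)$ as $\lambda\to0$.

For all but finitely many $\lambda>0$, the vector $Sz_\lambda=S\Pi_Nz_\lambda$ lies in $SV_\lambda$, where $V_\lambda$ is a sum of $\sigma n$ spaces of the form $V(\theta,\lambda)$ and does not depend on the outer functions. The images under $S$ of all sums of $\sigma n$ spaces from Step 2 form a family of size $(cn,N^c)$. Let $\mathcal V$ be its subfamily given by Lemma 4. One and the same $V\in\mathcal V$ approximates $SV_\lambda$ along a sequence $\lambda\to0$. Passing to the limit proves the lemma. □

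The next two lemmas concern random sparse vectors.

**Lemma 7.** *Let $1\le q\le2$. There is $\varepsilon=\varepsilon(q)>0$ with the following property. Let $1/\varepsilon\le M\le D$, with $M=D$ if $q=1$. Let $a\in\{0,\pm1\}^D$ have independent coordinates with $\mathbb P(a_i=1)=\mathbb P(a_i=-1)=M/(2D)$. If $V\subset\mathbb R^D$ is a subspace with $\dim V\le\varepsilon D$, then*

$$\mathbb P\big(\|a\|_1\le2M,\ \operatorname{dist}_q(a,V)\le\varepsilon M^{1/q}\big)\le2e^{-\varepsilon M}.$$

**Proof.** Let $q=1$. If $\|a-v\|_1\le\varepsilon D$, then the sets $\{i:a_i>0\}$ and $\{i:v_i>0\}$ differ in at most $\varepsilon D$ places. By Sauer's lemma, $V$ produces at most $(e/\varepsilon)^{\varepsilon D}$ sets of the latter form. So the probability is at most $2^{-D}(e/\varepsilon)^{2\varepsilon D}$, which suffices for small $\varepsilon$.

Let $q>1$, $q'=q/(q-1)$, $\Pi=\Pi_V$ and $\tau=M/D$. Then $\mathbb E\|\Pi a\|_2^2\le\varepsilon M$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1$, Rosenthal's inequality gives

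$$\mathbb E\|\Pi a\|_{q'}^{q'}\le c\sum_i\big((\tau\Pi_{ii})^{q'/2}+\tau\Pi_{ii}\big)\le cM .$$

For small $\varepsilon$ it follows that, with probability at least $1/2$,

$$M/2\le\|a\|_1\le2M,\qquad\|\Pi a\|_2^2\le M/4,\qquad\|\Pi a\|_{q'}\le cM^{1/q'}.$$

For such $a$, testing against $a-\Pi a\perp V$ gives $\operatorname{dist}_q(a,V)\ge c_0M^{1/q}$, where $c_0$ depends only on $q$.

Let $\mathcal K$ be the convex set of all $b$ with $\|b\|_1\le2M$ and $\operatorname{dist}_q(b,V)\le\varepsilon M^{1/q}$. If $\varepsilon\le c_0/2$, then for $a$ as above and $b\in\mathcal K$,

$$(c_0/2)^qM\le\|a-b\|_q^q\le(4M)^{2-q}\|a-b\|_2^{2(q-1)}.$$

Thus $\operatorname{dist}_2(a,\mathcal K)^2\ge c_1(q)M$ with probability at least $1/2$. Talagrand's inequality yields $\mathbb P(a\in\mathcal K)\le2e^{-c_1M/16}$. □

**Lemma 8.** *Let $Y$ be the disjoint union of sets $Y_1,\dots,Y_M$, each with $\mu$ elements. Let $A$ be a symmetric matrix indexed by $Y$, with operator norm at most $1$. If the $y_i\in Y_i$ are independent and uniformly distributed, then for $0<\eta<1$,*

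$$\mathbb P\Big(\sum_{i\ne j}A(y_i,y_j)>\eta M\Big)\le c(\eta)^M\mu^{-\eta^2M/64}.$$

**Proof.** The sum is four times the mean, over all $I\subset\{1,\dots,M\}$, of $\sum_{i\in I,\,j\notin I}A(y_i,y_j)$. So on the event in question one of these $2^M$ sums exceeds $\eta M/4$.

Fix $I$ and the points $y_i$, $i\in I$, and put $v(y)=\sum_{i\in I}A(y_i,y)$. Then $\|v\|_2^2\le M$, so the set $Z=\{|v|>\eta/8\}$ has at most $64M/\eta^2$ elements. If exactly $k$ of the points $y_j$, $j\notin I$, lie in $Z$, then

$$\sum_{j\notin I}|v(y_j)|\le\eta M/8+\sqrt{kM}.$$

This can exceed $\eta M/4$ only if $k>\eta^2M/64$. A given $k$-element subset of $Z$ is occupied by these points with probability at most $\mu^{-k}$, and $Z$ has at most $2^{64M/\eta^2}$ subsets. □

We now construct a function with only $O(n)$ bumps which is far from $\mathcal G_n$.

**Lemma 9.** *Let $b\in C_0^\infty(2\mathbb B)$ be radial, with $\|b\|_2=1$, and write $b_y(t)=m^{d/2}b(m(t-y))$. There is $C=C(d,b)$ such that, for large $n$ and $m=Cn^{1/(d-1)}$, there exist $M\asymp m^{d-1}$ points $y_i\in\frac14\mathbb B$, at mutual distances at least $4/m$, for which $f=\sum_ib_{y_i}$ satisfies*

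$$\|f-z\|_{L_2(2\mathbb B)}\ge\sqrt M/20$$

*whenever $z$ is a sum of $n$ radial functions with bounded Borel profiles.*

**Proof.** The constants $c$ below do not depend on $C$. Put $H=m^{-(d-1)/d}$. Choose $M\asymp m^{d-1}$ cubes of side $H$ in $\frac14\mathbb B$, at mutual distances at least $H$. In the $i$th cube choose a $4/m$-separated set $Y_i$ of $\mu\asymp m$ points. The functions $b_y$, $y\in\bigcup Y_i$, have disjoint supports and are orthonormal. For any choice of $y_i\in Y_i$,

$$\sum_{j}(1+m|y_i-y_j|)^{1-d}\le1+cm^{1-d}H^{-d}\le c.\tag{2.4}$$

Let $U_\tau=\cos(\tau\sqrt{-\Delta})$, $0\le\tau\le1/2$, and let $\operatorname{av}$ denote the mean over $\tau$. The operator $U_\tau$ is a contraction in $L_2(\mathbb R^d)$, commutes with Euclidean motions, and has a kernel supported in $|t|\le\tau$. In particular, $U_\tau b_y$ is supported in $\mathbb B$. Since $\operatorname{av}\cos^2(\tau\rho)\ge1/3$ for all $\rho$,

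$$\operatorname{av}\|U_\tau f\|_2^2\ge M/3.\tag{2.5}$$

Also $\|\nabla U_\tau f\|_2\le cm\sqrt M$. By the Jackson estimate [11, Theorem 1], there is $N\asymp m$ such that

$$\|U_\tau f-\Pi_NU_\tau f\|_{L_2(\mathbb B)}\le\sqrt M/20.\tag{2.6}$$

Apply Lemma 6 with $\ell=1$, $s=2$ and $S=\Pi_N$, written in an orthonormal basis. We obtain at most $N^{cn}$ subspaces $V\subset\mathcal P_N$ of dimension at most $cnm$. For each of them put

$$A_V(y,y')=\operatorname{av}\langle\Pi_VU_\tau b_y,\Pi_VU_\tau b_{y'}\rangle .$$

This matrix has norm at most $1$.

We first estimate its diagonal. Let $\Gamma=\sum_i\operatorname{av}(U_\tau b_{y_i}\otimes U_\tau b_{y_i})$. In polar coordinates,

$$\langle U_\tau b_y,U_{\tau'}b_{y'}\rangle=\int_0^\infty\cos\tau\rho\,\cos\tau'\rho\;\Phi(\rho)\,d\rho,\qquad \Phi(\rho)=cm^{-d}\,|\hat b(\rho/m)|^2\rho^{d-1}J(\rho|y-y'|).$$

Here $J$ is the Fourier transform of the surface measure of the unit sphere, so $|J(u)|\le c(1+u)^{-(d-1)/2}$. The integral is the mean of the values of the cosine transform of $\Phi$ at $\tau+\tau'$ and $\tau-\tau'$. By Plancherel's theorem, the mean of its square over $\tau,\tau'$ is at most

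$$c\|\Phi\|_2^2\le cm^{-1}(1+m|y-y'|)^{1-d}.$$

Together with (2.4) this gives the Hilbert–Schmidt bound $\|\Gamma\|_{HS}^2\le cM/m$. Hence, for every $V$ and every choice of the points,

$$\sum_iA_V(y_i,y_i)=\operatorname{tr}(\Pi_V\Gamma)\le(\dim V)^{1/2}\|\Gamma\|_{HS}\le c\sqrt{nM}.$$

Since $M\asymp C^{d-1}n$, this is at most $M/50$ when $C$ is large.

Now choose the points at random. By Lemma 8, the probability that $\sum_{i\ne j}A_V(y_i,y_j)>M/50$ for some $V$ is at most $N^{cn}c^M\mu^{-c'M}$, with an absolute constant $c'>0$. This is less than $1$ when $C$ and $n$ are large. So we may fix the points so that

$$\operatorname{av}\|\Pi_VU_\tau f\|_2^2\le M/25\qquad\text{for all }V.\tag{2.7}$$

Suppose that $\|f-z\|_{L_2(2\mathbb B)}<\sqrt M/20$. We may assume that the profiles of $z$ have compact support. Then $U_\tau z$ is a sum of $n$ square integrable radial functions with the same centers as $z$. By the support property of the kernel,

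$$\|U_\tau f-U_\tau z\|_{L_2(\mathbb B)}\le\sqrt M/20 .$$

Lemma 6 provides a single $V$ such that, for all $\tau$,

$$\operatorname{dist}_2(\Pi_NU_\tau z,V)\le2\sqrt M/\dim\mathcal P_N\le\sqrt M/20.$$

With (2.6) we get $\operatorname{dist}_2(U_\tau f,V)\le3\sqrt M/20$. Now (2.5) and (2.7) give $1/3\le1/25+9/400$, which is false. □

The last two lemmas serve the upper bounds. Fix a real radial Schwartz function $K$ with $0\le\hat K\le1$, $\hat K=1$ for $|\xi|\le1$, and $\hat K=0$ for $|\xi|\ge2$. Put $K_\Lambda=\Lambda^dK(\Lambda\,\cdot)$. A function has *type* $\Lambda$ if its spectrum lies in $|\xi|\le\Lambda$. In Lemmas 10 and 11, $\|\cdot\|_p$ is the norm on $\mathbb R^d$.

**Lemma 10.** *Let $1\le p\le u\le2$, let $k\ge0$ be an integer, and let $f\in L_p(\mathbb R^d)$ have type $\Lambda$. There is a sum $z$ of $k$ smooth radial functions such that $f-z$ has type $2\Lambda$ and*

$$\|f-z\|_u\le c\,\big(\Lambda^d/(k+1)\big)^{1/p-1/u}\|f\|_p .$$

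**Proof.** The sampling formula gives $f(t)=\sum_{\nu\in\mathbb Z^d}f(\nu/\Lambda)K(\Lambda t-\nu)$. By the Plancherel–Pólya inequality, the coefficients have $\ell_p$ norm at most $c\Lambda^{d/p}\|f\|_p$. Let $z$ consist of the $k$ terms with the largest coefficients in absolute value. The $\ell_u$ norm of the remaining coefficients is at most $(k+1)^{1/u-1/p}$ times this bound. Finally, $\|\sum c_\nu K(\Lambda\cdot-\nu)\|_u\le c\Lambda^{-d/u}\|(c_\nu)\|_u$. □

Put $L(\Lambda)=1$ for $d\ge3$, and $L(\Lambda)=\sqrt{\log2\Lambda}$ for $d=2$. For fixed $\varepsilon>0$ write

$$\kappa=1+\frac{\Lambda^{d-1}}{n+1},\qquad F(\Lambda,n)=\kappa^{\frac d{2(d-1)}+\varepsilon}L(\Lambda).$$

**Lemma 11.** *Let $\Lambda\ge2$ and $n\ge0$. If $f\in L_2(\mathbb R^d)$ has type $\Lambda$, then*

$$E(f,\mathcal R_n)_\infty\le c(d,\varepsilon)\,F(\Lambda,n)\,\|f\|_2 .$$

**Proof.** Let $\mathcal E(\Lambda,n)$ be the supremum of the left side over all such $f$ with $\|f\|_2=1$. Then $\mathcal E(\Lambda,0)\le c\Lambda^{d/2}\le cF(\Lambda,0)$. We show that for every $\eta>0$ and $n\ge1$,

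$$\mathcal E(\Lambda,n)\le c(d,\varepsilon,\eta)F(\Lambda,n)+\eta\,\mathcal E(2\Lambda,\lfloor n/2\rfloor).\tag{2.8}$$

Since $F(2\Lambda,\lfloor n/2\rfloor)\le C_0(d,\varepsilon)F(\Lambda,n)$, the lemma then follows by induction on $n$, with $\eta=1/(2C_0)$.

*Sampling.* Let $\|f\|_2=1$. Fourier inversion in polar coordinates gives $f(t)=\int f_a(a\cdot t)\,da$, where $da$ is the normalized measure on the unit sphere and $\hat f_a(\tau)=c|\tau|^{d-1}\hat f(\tau a)$. The univariate functions $f_a$ are real and of type $\Lambda$, and

$$I:=\int\|f_a\|_2^2\,da\le c\Lambda^{d-1}.$$

Choose $k=\lceil n/2\rceil$ independent directions $a_i$ with density $\mu(a)=\frac12(1+\|f_a\|_2^2/I)$, and put

$$z(t)=\frac1k\sum_{i=1}^k\frac{f_{a_i}(a_i\cdot t)}{\mu(a_i)},\qquad e=f-z .$$

We have $\|f_a/\mu(a)\|_2^2\le I$, and therefore $\|f_a/\mu(a)\|_\infty\le c\Lambda^{d/2}$. So $e(t)$ is a sum of $k$ independent centered variables bounded by

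$$c\Lambda^{d/2}/k\le c\kappa^{d/(2d-2)}.$$

Its variance is at most

$$v(t)=\frac1k\int u_a(a\cdot t)\,da,\qquad u_a=f_a^2/\mu(a).$$

Here $u_a$ has type $2\Lambda$ and $\|u_a\|_1\le2I$. In particular $\int_{2\mathbb B}v\le c\kappa$.

*The set of large variance.* Let $A\ge1$, $L=L(\Lambda)$ and $\rho=A(\kappa L^2)^{1/(d-1)}$. Split each $u_a$ into the frequencies $|\tau|\le\rho$ and $|\tau|>\rho$. This gives $v=v_0+v_1$ with $|v_0|\le c_1\kappa\rho$. The function $\hat v_1$ is supported in $\rho\le|\xi|\le2\Lambda$ and bounded by $c\kappa|\xi|^{1-d}$. Hence $\|v_1\|_2^2\le c\kappa^2L^2\rho^{2-d}$.

On the set $\Omega=\{v>2c_1\kappa\rho\}$ we have $v\le2v_1^2/(c_1\kappa\rho)$. Therefore

$$\mathbb E\int_\Omega e^2\le\int_\Omega v\le c\kappa L^2\rho^{1-d}=cA^{1-d}.$$

Outside $\Omega$, Rosenthal's inequality gives $\mathbb E|e(t)|^{2j}\le c(j)(\kappa\rho)^{j-1}v(t)$. Fix an integer $j\ge2$ with $2\varepsilon(j-1)\ge1$, and put $T=A\kappa^\varepsilon(\kappa\rho)^{1/2}$. Then

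$$\mathbb E\int_{2\mathbb B\setminus\Omega}e^2\,1_{\{|e|>T\}}\le cT^{2-2j}(\kappa\rho)^{j-1}\kappa\le cA^{-2}.$$

So, for $A=A(d,\varepsilon,\eta)$ large, some choice of the directions makes the function $e_1=e\,1_{2\mathbb B}1_{\{|e|>T\}}$ satisfy $\|e_1\|_2\le\eta$.

*Truncation.* We have $e=K_\Lambda*e$. The function $K_\Lambda*e_1$ has type $2\Lambda$ and $L_2$ norm at most $\eta$. The function $e-e_1$ is bounded by $T$ on $2\mathbb B$ and by $c\Lambda^{d/2}$ elsewhere. By the rapid decay of $K$, on $\mathbb B$ we have

$$|K_\Lambda*(e-e_1)|\le cT+c\le c(d,\varepsilon,\eta)F(\Lambda,n).$$

Approximating $K_\Lambda*e_1$ by the remaining $\lfloor n/2\rfloor$ ridge functions gives (2.8). □

## 3. Proofs

**Proof of the upper bounds in Theorems 1 and 2.** In Theorem 1 put $\ell=1$. It suffices to obtain the bounds with $cn$ terms. Let $N=\lceil n^{1/(d-\ell)}\rceil$.

Every element of $\mathcal P_N$ is a sum of $\binom{N+d-1}{d-1}$ polynomial ridge functions with fixed directions; see [11, Section 1]. Applying this in the first $d-\ell+1$ variables, we write any polynomial of degree $cN$ as a sum of $cn$ functions of $\ell$ linear forms.

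If $|a|=1$ and $g$ is continuous, then $g(|t+\rho a|-\rho)\to g(a\cdot t)$ uniformly on $\mathbb B$ as $\rho\to\infty$. So in Theorem 1 we may use ridge functions as well as radial ones. All profiles constructed below are continuous.

For $q\le p$ the bounds now follow from $E(W_p^r,\mathcal P_N)_q\le cN^{-r}$ [11, Theorem 1].

Let $p<q$ and $x\in W_p^r$. After subtracting a polynomial of degree less than $r$, we extend $x$ to $\mathbb R^d$ with Sobolev norm at most $c$ [21]. Put

$$x_0=K_N*x,\qquad x_j=(K_{2^jN}-K_{2^{j-1}N})*x\quad(j\ge1).$$

Then $x_j$ has type $\Lambda_j=2^{j+1}N$, and $\|x_j\|_p\le c\Lambda_j^{-r}$ for $j\ge1$. By Nikol'skii's inequality, $x=\sum_{j\ge0}x_j$ in $L_q$, and also in $L_\infty$ if $r>d/p$.

By Bernstein's inequality, the Taylor polynomial of $x_0$ of degree $12N$ approximates $x_0$ on $\mathbb B$ to within $2^{-12N}\|x_0\|_\infty\le cN^{-r}$. For $j\ge1$ put $n_j=\lfloor n/j^2\rfloor$. Then $\sum n_j\le2n$ and $n_j+1\ge n/j^2$.

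*The case $p<q\le2$.* Here $\gamma=1/p-1/q$ and $r>d\gamma$. Apply Lemma 10 to $x_j$ with $u=q$ and $k=n_j$. The total error is at most

$$cN^{-r}+c\sum_{j\ge1}\Lambda_j^{-r+d\gamma}(j^2/n)^\gamma\le cN^{-r+d\gamma}n^{-\gamma}\asymp N^{-r+\ell\gamma}.$$

It remains to treat $q>\max\{p,2\}$, $\ell=1$ and $r>d/p$. We may take $q=\infty$. Choose $\varepsilon>0$ with $\varepsilon(d-1)<r-d/p$, and note that

$$F_j:=F(2\Lambda_j,n_j)\le c\,j^c\,2^{j(d/2+\varepsilon(d-1))}L(N).$$

*The case $p\le2<q$.* Here $\gamma=1/p-1/2$. Apply Lemma 10 to $x_j$ with $u=2$ and $k=n_j$, and apply Lemma 11 with $n_j$ terms to the remainder. Since $d\gamma+d/2=d/p$, the total error is at most

$$cN^{-r}+c\sum_{j\ge1}F_j\Lambda_j^{-r+d\gamma}(j^2/n)^\gamma\le cN^{-r+\gamma}L(N).$$

*The case $2<p<q$.* Put $\tau_j=F_j^{2/p}\|x_j\|_p$ and write

$$x_j=K_{\Lambda_j}*\big(x_j1_{\{|x_j|\le\tau_j\}}\big)+K_{\Lambda_j}*\big(x_j1_{\{|x_j|>\tau_j\}}\big).$$

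The first term is bounded by $c\tau_j$. The second has type $2\Lambda_j$ and $L_2$ norm at most $\tau_j^{1-p/2}\|x_j\|_p^{p/2}=\tau_j/F_j$. By Lemma 11, $E(x_j,\mathcal R_{n_j})_\infty\le c\tau_j$. Finally, $\sum_j\tau_j\le cN^{-r}L(N)$. □

**Proof of the lower bound in Theorem 2.** If $\gamma=0$, it suffices to treat $p=\infty$, $q=1$. If $\gamma>0$, it suffices to treat $p<q\le2$. We consider these two cases together.

For a large odd integer $m$, let $T_m$ be the Chebyshev polynomial, and put

$$k_m(t)=\prod_{i=1}^d\Big(\frac{2T_m(t_i/2)}{mt_i}\Big)^2\in\mathcal P_N,\qquad N=2dm .$$

For $|t_i|\le2$ the $i$th factor is at most $\min\{1,4(mt_i)^{-2}\}$. For $|t_i|\le1/m$ it is at least $1/2$.

Let $y_1,\dots,y_D$ be the points of $(A/m)\mathbb Z^d$ in $\frac12\mathbb B$, where $A=A(d)\ge2$ is chosen below. Thus $D\asymp m^d$. Fix $\omega\in C_0^\infty(\mathbb B)$ with $\omega\ge0$ and $\int\omega=1$, and put $\omega_i(t)=\omega(m(t-y_i))$. Define

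$$S_0x=\Big(m^d\int_{\mathbb B}x(t)\,k_m(t-y_i)\,dt\Big)_{i=1}^D .$$

Schur's test gives $\|S_0x\|_q\le cm^{d/q}\|x\|_{L_q(\mathbb B)}$.

The matrix $G$ with columns $S_0\omega_j$ has diagonal entries at least $2^{-d}$. Its off-diagonal row and column sums are at most $c(d)A^{-2}$. For large $A$ it therefore has an inverse bounded on every $\ell_q^D$. The map $S=G^{-1}S_0$ is of the kind considered in Lemma 6, and

$$S\Big(\sum a_i\omega_i\Big)=a,\qquad\|Sx\|_q\le cm^{d/q}\|x\|_{L_q(\mathbb B)}.\tag{3.1}$$

Let $\varepsilon$ be as in Lemma 7. Choose $m\asymp n^{1/(d-\ell)}$ so large that the subspaces of the family $\mathcal V$ of Lemma 6 have dimension at most $\varepsilon D$. Then $\log|\mathcal V|\le cn\log n$.

If $q=1$, put $M=D$. Otherwise put $M=Cn\log n$ with a large constant $C$. In both cases $M\le D$ and $|\mathcal V|<\frac14e^{\varepsilon M}$ for large $n$. Since $\mathbb P(\|a\|_1\le2M)\ge1/2$, Lemma 7 provides $a\in\{0,\pm1\}^D$ with

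$$\|a\|_1\le2M,\qquad\operatorname{dist}_q(a,V)>\varepsilon M^{1/q}\quad\text{for all }V\in\mathcal V .$$

We claim that

$$\|a-Sz\|_q>\tfrac\varepsilon2M^{1/q}\qquad\text{for all }z\in\mathcal S_n^{\ell,s}.\tag{3.2}$$

Otherwise $\|Sz\|_2\le\|Sz\|_q\le3M^{1/q}$ for some $z$ violating (3.2). Lemma 6 then gives $V\in\mathcal V$ with

$$\operatorname{dist}_q(Sz,V)\le3D^{-1/2}M^{1/q}\le\tfrac\varepsilon2M^{1/q},$$

which contradicts the choice of $a$.

For a small constant $c$, the function $x=c\,m^{-r}(m^d/M)^{1/p}\sum a_i\omega_i$ belongs to $W_p^r$. By (3.1) and (3.2),

$$E(x,\mathcal S_n^{\ell,s})_q\ge c\,m^{-r}(m^d/M)^{1/p-1/q}.$$

The right side is of order $m^{-r}$ in the first case, and of order $m^{-r+\ell\gamma}(\log n)^{-\gamma}$ in the second. □

**Proof of the lower bound in Theorem 1.** If $\gamma=0$, the bound follows from Theorem 2, since $\mathcal G_n\subset\mathcal S_n^{1,2}$. If $\gamma>0$, we may assume that $p<q\le2$. By dilation, we may work on the ball $3\mathbb B$.

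Choose a radial $\omega\in C_0^\infty(\mathbb B)$ such that $b=\omega*\omega$ has $\|b\|_2=1$. Take $m\asymp n^{1/(d-1)}$, $M\asymp m^{d-1}$, the points $y_i$ and the function $f$ from Lemma 9, applied with $2n$ in place of $n$. Put

$$x(t)=m^{d/2}\sum_{i=1}^M\omega(m(t-y_i)),\qquad\omega_m=m^d\omega(m\,\cdot).$$

Then $\omega_m*x=f$, and

$$\sum_{|\alpha|=r}\|\partial^\alpha x\|_p\le c\,m^{r+d/2}(M/m^d)^{1/p}\le c\,m^{r+d/2-1/p}.\tag{3.3}$$

Let $z$ be a sum of $n$ radial functions integrable on $3\mathbb B$, and suppose that $\delta:=\|x-z\|_{L_q(3\mathbb B)}$ is finite. On $2\mathbb B$, the function $\omega_m*z$ is a sum of $n$ bounded radial functions. The derivatives of order $d$ of

$$f-\omega_m*z=\omega_m*(x-z)$$

have $L_q(2\mathbb B)$ norm at most $cm^d\delta$.

Apply the upper bound of Theorem 1 on $2\mathbb B$, with $(d,q,2)$ in place of $(r,p,q)$. It gives a sum $z'$ of $n$ radial functions with continuous profiles such that

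$$\|f-\omega_m*z-z'\|_{L_2(2\mathbb B)}\le c\,m^d\delta\cdot m^{-d+1/q-1/2}.$$

By Lemma 9, the left side is at least $\sqrt M/20\asymp m^{(d-1)/2}$. Hence $\delta\ge c\,m^{d/2-1/q}$. Dividing by the bound (3.3), we conclude that

$$E(W_p^r,\mathcal G_n)_q\ge c\,m^{-r+1/p-1/q}\asymp n^{-\frac{r-\gamma}{d-1}}.\qquad\square$$
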